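# Basis Mismatch on Curved Apertures: The Optimal Rate Over All Stable Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sources that miss a DFT grid leak into every DFT coefficient. We ask how much of this basis mismatch can be removed by choosing a better basis. Consider a continuous aperture in dimension $d\ge2$ whose boundary has a smooth piece of nonzero Gaussian curvature, and $k$ random sources in a sufficiently large field of view. We prove that in every Riesz basis the relative root-mean-square error of the best $m$-term approximation, $m\ge k$, is at least a constant times $(k/m)^{1/(d-1)}$. For one source, the bound extends to dictionaries of any size that have a restricted isometry property of order polynomial in $m$. For smooth convex apertures of positive curvature, we construct one orthonormal basis that attains the rate for all $k$ and $m$. In dimensions two and three, this basis attains the rate, up to a power of $\log 2k$, for every sum of $k$ damped or undamped modes, with no separation condition. In dimension three, the expected $\ell_1$ error of the best $m$-term approximation of a single source diverges with the field of view in every Riesz basis.

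**Index Terms**—Basis mismatch, best $m$-term approximation, compressed sensing, curvature, Hankel tensors, modal analysis.

## I. INTRODUCTION

### A. Motivation

Compressed sensing requires a basis, fixed before the data arrive, in which the image is nearly sparse. Chi, Scharf, Pezeshki, and Calderbank [1] showed how this requirement fails in Fourier imaging. One off-grid tone has DFT coefficients that decay like $1/n$, too slowly for the usual recovery guarantees. They also maintained that physical fields are not sparse in any basis known in advance.

Their theorems bound the effect of a perturbation of a given basis. They leave open whether the difficulty lies with the DFT or with the use of a fixed basis at all.

The answer depends on the shape of the aperture. On an interval or a box, a better basis exists. The Fourier decay estimates for the local sine bases of [2], [3] imply that the sorted coefficients of a plane wave decay faster than any power, uniformly in its frequency. Many apertures, however, are curved. A lens or dish antenna observes a disc, and the Fourier data of crystallography fill a ball. We show that on such apertures no stable basis removes the mismatch, and we determine how much remains.

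### B. The Price of a Fixed Basis

Let the aperture be a smooth convex body of positive curvature in $\mathbb R^d$. Let $\mathcal E(k,m)$ be the worst relative error of best $m$-term approximation over all sums of $k$ complex exponentials, minimized over all orthonormal bases. We prove that, for all $m\ge k\ge1$,

$$
\begin{aligned}
c\,\frac km\ &\le\ \mathcal E(k,m)\ \le\ C\,\frac km\,\log^{3/2}(2k) &&(d=2),\\
c\sqrt{\frac km}\ &\le\ \mathcal E(k,m)\ \le\ C\sqrt{\frac km}\,\log(2k) &&(d=3).
\end{aligned}\tag{1}
$$

The constants depend only on the aperture. The upper bounds allow arbitrary damping, and modes that nearly coincide and have large cancelling amplitudes. The lower bounds already hold on average over random undamped scenes in a large field of view. For such scenes we obtain the exact order $(k/m)^{1/(d-1)}$ in every dimension $d\ge2$.

The lower bound rests on a conflict between two properties of one function. From sparse representations of all sources we build a function with absolutely summable Fourier coefficients that jumps across the edge of the aperture. Curvature forces the averages of this function along the edge to vary smoothly in the transverse direction. The upper bound in (1) uses the fact that a sum of $k$ modes generates Hankel tensors of rank at most $k$, however ill-conditioned the modes are.

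### C. Related Work

Perturbations of a given sensing model are studied in [1], [4]. Later work avoids a fixed basis by using coherent frames [5], atomic norms [6], or structured matrix completion [7]. One-dimensional interpolation without a frequency gap is studied in [8], [9]. Our lower bounds do not restrict these methods. They show that a change of stable basis cannot replace them.

Localized frames on balls are constructed in [10], and fixed-scale parabolic frames for planar convex bodies in [11]. Ortega-Cerdà [12] and Wan [13] proved that balls in dimension at least two have no Riesz basis of exponentials. We allow arbitrary basis functions and obtain a quantitative obstruction. Classical lower bounds over all bases embed large hypercubes in the signal class [14]. Our obstruction is already present for the $d$-parameter family of single plane waves. We know of no earlier determination of the optimal rate for this family on a curved aperture.

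Several ingredients of the upper bounds are borrowed. The parabolic boxes and the coefficient count for one source parallel those for curvelets [15]. We pass from a frame to a basis by the Eilenberg–Pełczyński decomposition trick [16]. The link between finite-rank Hankel operators and Bernstein inequalities comes from rational approximation, in work of Peller, Semmes, and Pekarskii [17], [18].

The work closest to our proof of (1) is that of Bampouras and Perfekt [19]. They characterize weighted Hankel operators on convex domains in Schatten classes of exponent at least one, using boxes like ours. The weights that correspond to the unweighted energy of the image lie outside the range of their characterization, and in the plane we need the exponent $2/3$. We reach these cases by using higher-order tensors, thinning the family of boxes, and averaging over convex combinations.

## II. PROBLEM FORMULATION

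An *aperture* is a bounded open set $K\subset\mathbb R^d$, $d\ge2$, placed and scaled so that $\overline K\subset(0,1)^d$. We call $K$ *curved* if, near some boundary point, it is one side of a $C^\infty$ hypersurface of nonzero Gaussian curvature. Every bounded smooth domain is curved, as one sees at a boundary point farthest from the origin. We call $K$ *round* if it is convex and its boundary is $C^\infty$ with positive curvature everywhere.

An image with $k$ modes is

$$
s(t)=\sum_{l=1}^k\theta_le_{\omega_l}(t),\qquad e_\omega(t)=e^{2\pi j\,\omega\cdot t},\quad t\in K. \tag{2}
$$

Real frequencies $\omega_l$ describe point sources, and complex frequencies include damping.

In a *random scene*, the $\omega_l$ are uniform on the field of view $[0,R)^d$, where $R$ is a positive integer. The $\theta_l$ are standard complex Gaussian, and all these variables are independent. Thus $\mathbb E\|s\|^2=k|K|$, where $\|\cdot\|$ is the norm of $L^2(K)$. The number $R^d$ plays the role of the grid size in [1].

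A family $(\psi_n)$ in $L^2(K)$, with synthesis operator $\Psi$, is *$\kappa$-stable* if

$$
\|x\|_2\le\|\Psi x\|\le\kappa\|x\|_2\quad\text{for all }x. \tag{3}
$$

Up to scaling, the stable bases are the Riesz bases. For such a basis we write $x=\Psi^{-1}s$, with entries $x[n]$, and let $x_m$ retain the $m$ largest entries. By (3), every combination of $m$ basis vectors is at distance at least $\|x-x_m\|_2$ from $s$.

Throughout,

$$
\gamma=\frac1{d-1},\qquad p=\frac{2(d-1)}{d+1},\qquad\text{so that}\quad \frac1p-\frac12=\gamma .
$$

The weak $\ell_p$ quasi-norm is defined by $\|x\|_{p,\infty}^p=\sup_{\lambda>0}\lambda^p\,\#\{n:|x[n]|>\lambda\}$. The $n$th largest entry of $x$ is at most $n^{-1/p}\|x\|_{p,\infty}$, and hence

$$
\|x-x_m\|_2\lesssim m^{-\gamma}\|x\|_{p,\infty}. \tag{4}
$$

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$ and, where it occurs, on $\kappa$.

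## III. MAIN RESULTS

### A. Mismatch That No Stable Basis Removes

*Theorem 1 (Lower Bound for Every Stable Basis):* Let $K$ be curved, let $\Psi$ be a $\kappa$-stable basis of $L^2(K)$, and let $m\ge k\ge1$. If

$$
R^d\ge C\,m\,(m/k)^{2/p}, \tag{5}
$$

then a random scene satisfies

$$
\mathbb E\|x-x_m\|_2^2\ \ge\ c\,k\,(k/m)^{2\gamma}. \tag{6}
$$

*Proof:* See Appendix A.

For fixed $m/k$, condition (5) allows the number of sources to be proportional to the grid size. The next result concerns the $\ell_1$ error, which is the central quantity in [1].

*Corollary 1 (Incompressibility in Three Dimensions):* Let $K\subset\mathbb R^3$ be curved and let $R\ge m\ge k\ge1$. In every $\kappa$-stable basis, a random scene satisfies

$$
\mathbb E\|x-x_m\|_1\ \ge\ c\,k\log(ckR/m).
$$

*Proof:* See Appendix A.

*Remark 1:* In [1], a vector is called compressible if its $n$th largest entry is $O(n^{-r})$ for some $r>1$. By Corollary 1, no stable basis on a three-dimensional ball makes single plane waves uniformly compressible. The exponent of the Dirichlet kernel cannot be improved there.

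Redundancy does not help as long as small subfamilies remain stable.

*Theorem 2 (Dictionaries With Restricted Isometry):* Let $K$ be curved and $m\ge1$. Let $\mathcal D\subset L^2(K)$ be a dictionary of any size, in which every subfamily of at most $Cm^{(3d-1)/(d-1)}$ elements is $\kappa$-stable. Then there is $\omega\in\mathbb R^d$, with $|\omega|\le Cm^{2\gamma}$, such that $e_\omega$ is at distance at least $cm^{-\gamma}$ from every combination of $m$ elements of $\mathcal D$.

*Proof:* See Appendix A.

### B. An Optimal Basis

*Theorem 3 (Attainment of the Rate):* Let $K$ be round. There is an orthonormal basis $\Psi_\star$ of $L^2(K)$ such that

$$
\sup_{\omega\in\mathbb R^d}\|\Psi_\star^{-1}e_\omega\|_{p,\infty}\le C .
$$

In this basis, a random scene satisfies $\mathbb E\|x-x_m\|_2^2\le Ck(k/m)^{2\gamma}$ for all $R$ and all $m\ge k\ge1$.

*Proof:* See Appendix B.

For a deterministic scene, adding the approximations of the individual sources gives an error proportional to $\sum_l|\theta_l|$. When modes are close, this sum can be arbitrarily large compared with $\|s\|$. The next theorem depends on $\|s\|$ alone.

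*Theorem 4 (Arbitrary Damped Modes):* Let $K$ be round and $d\in\{2,3\}$. For every image (2), with arbitrary $\omega_l\in\mathbb C^d$ and $\theta_l\in\mathbb C$, the vector $x=\Psi_\star^{-1}s$ satisfies

$$
\|x\|_{p,\infty}\le C\,k^{\gamma}(\log 2k)^{1/p}\|s\|. \tag{7}
$$

Consequently $\|x-x_m\|_2\le C(k/m)^\gamma(\log2k)^{1/p}\|s\|$ for every $m\ge1$.

*Proof:* See Appendix C.

Since $\mathbb E\|s\|^2=k|K|$ for a random scene, Theorems 1 and 4 together prove (1).

*Remark 2:* In the plane, (7) gives $\|x-x_m\|_1\le Ck\,m^{-1/2}\log^{3/2}(2k)\|s\|$, with no dependence on the field of view. Thus the growth of the $\ell_1$ error with the grid size can be eliminated on a disc. By Corollary 1, no stable basis eliminates it on a ball.

## IV. CONSEQUENCES FOR BASIS PURSUIT

The recovery bounds in [1] are upper bounds, so they show only that large errors are possible. Theorem 1 gives errors that must occur.

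For a finite set $T$ of basis indices, an $M\times|T|$ matrix $\Phi$, data $y$, and a tolerance $\epsilon\ge0$, basis pursuit solves

$$
\min_v\|v\|_1\quad\text{subject to}\quad\|\Phi v-y\|_2\le\epsilon. \tag{8}
$$

If (8) is feasible, it has a minimizer with at most $2M$ nonzero entries. Indeed, if a minimizer has more, its active columns, multiplied by the phases of its entries, are dependent over $\mathbb R$. Along this dependence $\Phi v$ is constant and the objective is affine, hence constant by minimality. We can therefore move until an entry vanishes.

*Corollary 2 (Recovery Error):* Let $K$ be round and $m\ge k\ge1$, and consider a random scene satisfying (5).

1. Every estimator that returns at most $m$ vectors of a fixed $\kappa$-stable basis has mean-square error at least $ck(k/m)^{2\gamma}$, whatever measurements it uses. If $2M\le m$, this includes the sparse minimizers of (8) just described.
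2. In the basis $\Psi_\star$, basis pursuit with $M\le Cm\log R$ Gaussian measurements and suitable $T$ and $\epsilon$ has squared error at most $Ck(k/m)^{2\gamma}$ with probability at least $0.9$.

*Proof:* The first statement follows from (3) and (6).

For the second, take a grid of spacing $(k/m)^\gamma$ in the field of view. Let $T$ be the union of the supports of the best $\lfloor m/k\rfloor$-term approximations of the plane waves on this grid. By (5), $\log|T|\lesssim\log R$. Replace each source by the approximation at its nearest grid point. Since $\|e_\omega-e_{\omega'}\|\lesssim|\omega-\omega'|$, Theorem 3 and (4) give an $m$-sparse vector $v$, supported in $T$, with

$$
\mathbb E\|x-v\|_2^2\le\tau^2:=Ck(k/m)^{2\gamma}.
$$

Let $\Phi$ have independent $N(0,1/M)$ entries, and measure $y=\Phi(x|_T)$. By Markov's inequality, both $\|x-v\|_2$ and $\|y-\Phi v\|_2$ are at most $10\tau$ with probability at least $0.98$.

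We use two standard facts [20, Chs. 6 and 9]. First, $M=O(m\log(e|T|))$ rows suffice for $\Phi$ to have restricted isometry constant of order $2m$ below $0.4$, with probability at least $0.99$. Second, in that event every minimizer of (8) is within $C\epsilon$ of every feasible $m$-sparse vector. Taking $\epsilon=10\tau$ completes the proof. ∎

## V. CONCLUSIONS

On a round aperture, the best stable basis approximates $k$ random sources in a large field of view with relative error of order $(k/m)^{1/(d-1)}$. A small relative error $\varepsilon$ therefore costs on the order of $k/\varepsilon$ terms on a disc and $k/\varepsilon^2$ terms on a ball. In these two dimensions, damping and arbitrarily close modes add at most a power of $\log 2k$.

We have not determined whether that logarithm is necessary, or whether Theorem 4 holds for $d\ge4$. Our results concern continuous apertures, and we do not claim a fast transform for $\Psi_\star$.

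## APPENDIX

### A. Proofs of Theorems 1 and 2 and Corollary 1

*Lemma 1:* Let $K$ be curved, let $\Psi$ be a $\kappa$-stable family, not necessarily complete, and put $x^\omega=\Psi^\dagger e_\omega$, where $\Psi^\dagger$ is the pseudoinverse. Let $\Omega$ be a translate of $\{0,\dots,R-1\}^d$. For $\omega\in\Omega$, let $y^\omega$ be the restriction of $x^\omega$ to a finite set $S_\omega$, and define

$$
\bar m=R^{-d}\sum_{\omega\in\Omega}|S_\omega|,\qquad \varepsilon^2=R^{-d}\sum_{\omega\in\Omega}\|e_\omega-\Psi y^\omega\|^2 .
$$

There are $c_0,\delta_0>0$ and $C_0\ge1$, depending only on $K$ and $\kappa$, such that

$$
\bar m\,\delta^{(d+1)/2}+\varepsilon^2\ge c_0\delta\qquad\text{whenever } C_0/R\le\delta\le\delta_0. \tag{A.1}
$$

*Proof:* After modulating the $\psi_n$, we may assume $\Omega\subset\mathbb Z^d$. For $t$ in the torus $[0,1)^d$, put

$$
Y(t)=R^{-d/2}\sum_{\omega\in\Omega}e^{-2\pi j\omega\cdot t}\,y^\omega,\qquad H(t)=\|Y(t)\|_2^2 .
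$$

*The Fourier coefficients of $H$.* We have $x^\omega[n]=\langle e_\omega,\tilde\psi_n\rangle$ for dual vectors with $\|\tilde\psi_n\|\le1$. Bessel's inequality on the torus gives $\sum_\omega|x^\omega[n]|^2\le1$. By Cauchy–Schwarz,

$$
\sum_{\nu\in\mathbb Z^d}|\widehat H(\nu)|\le R^{-d}\sum_n\Big(\sum_\omega|y^\omega[n]|\Big)^2\le R^{-d}\sum_n\#\{\omega:n\in S_\omega\}=\bar m. \tag{A.2}
$$

*The jump of $H$.* Define $D(t),E(t)\in L^2(K)$ by the formula for $Y(t)$, with $y^\omega$ replaced by $e_\omega$ and by $e_\omega-\Psi y^\omega$, respectively. Then $\Psi Y=D-E$, so

$$
\kappa^{-2}\big(\tfrac12\|D(t)\|^2-\|E(t)\|^2\big)\le H(t)\le2\|D(t)\|^2+2\|E(t)\|^2. \tag{A.3}
$$

Parseval's identity gives $\int\|E(t)\|^2dt=\varepsilon^2$. The function $\|D(t)\|^2$ is the convolution of $1_K$ with the product Fejér kernel. That kernel has total mass one, and mass $O(1/(R\rho))$ outside a ball of radius $\rho$. Hence, with distance measured on the torus,

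$$
\big|\,\|D(t)\|^2-1_K(t)\big|\lesssim\frac1{R\operatorname{dist}(t,\partial K)}. \tag{A.4}
$$

*Averaging along the boundary.* After permuting and reflecting coordinates, $K$ is locally $\{t_d<f(t')\}$, where $t=(t',t_d)$ and $\det\nabla^2f\ne0$. Choose a smooth $\eta(t')\ge0$ with integral one and small support. Choose $\delta_0$ so that, for $t'\in\operatorname{supp}\eta$ and $|u|\le3d\delta_0$, the point $(t',f(t')+u)$ stays in this chart and is at distance at least $c|u|$ from $\partial K$. Put

$$
G(u)=\int\eta(t')H(t',f(t')+u)\,dt'=\sum_\nu\widehat H(\nu)I(\nu)e^{2\pi j\nu_du},
$$

where $I(\nu)=\int\eta(t')e^{2\pi j\nu\cdot(t',f(t'))}dt'$.

A smooth compactly supported density on a hypersurface of nonzero Gaussian curvature has Fourier transform $O(|\nu|^{-(d-1)/2})$ [21, Ch. VIII, §3]. This bounds $I(\nu)$. Taking the $d$th difference of $G$ with step $3\delta$ multiplies the $\nu$th term by a factor of size $O(\min(1,|\nu|\delta)^d)$, which is $O((|\nu|\delta)^{(d-1)/2})$. By (A.2),

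$$
\Big|\sum_{l=0}^d(-1)^l\binom dlG(u+3l\delta)\Big|\lesssim\bar m\,\delta^{(d-1)/2}.
$$

Integrate over $u\in[-2\delta,-\delta]$. The term $l=0$ involves only points inside $K$. By (A.3) and (A.4), its integral is at least $\delta/(2\kappa^2)-C(R^{-1}+\varepsilon^2)$. The other terms involve only points outside $K$, and their integrals are $O(R^{-1}+\varepsilon^2)$. Therefore

$$
\delta\lesssim\bar m\,\delta^{(d+1)/2}+\varepsilon^2+R^{-1}.
$$

For large $C_0$, the last term is absorbed by the left side. ∎

*Proof of Theorem 1:* Define $W_\lambda(v)=\sum_n\min(|v[n]|^2,\lambda^2)$. Suppose that

$$
C_0/R\le\delta\le\delta_0,\qquad\lambda^2:=\delta^{(d+1)/2}\ge k/R^d. \tag{A.5}
$$

Apply Lemma 1 with $S_\omega=\{n:|x^\omega[n]|>\lambda\}$. Since $\Psi$ is now a basis, the left side of (A.1) is at most $\kappa^2$ times the average of $W_\lambda(x^\omega)$ over $\Omega$. Averaging over translates by $[0,1)^d$ gives $\mathbb EW_\lambda(x^\omega)\gtrsim\delta$ for $\omega$ uniform on the field of view.

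Now take $k$ sources and fix $n$. Given the frequencies, $x[n]$ is complex Gaussian with variance $V=\sum_l|x^{\omega_l}[n]|^2$, so $|x[n]|^2\ge V$ with probability at least $e^{-1}$. Put $Z_l=\min(|x^{\omega_l}[n]|^2/\lambda^2,1)$. Plancherel's theorem and (A.5) give $\mathbb EZ_l\le R^{-d}\lambda^{-2}\le1/k$. Since $\min(V/\lambda^2,1)\ge1-\prod_l(1-Z_l)$,

$$
\mathbb E\min(|x[n]|^2,\lambda^2)\ge\frac{\lambda^2}{e}\big(1-(1-\mathbb EZ_1)^k\big)\ge\frac{k\lambda^2}{2e}\,\mathbb EZ_1 .
$$

Summing over $n$ yields $\mathbb EW_\lambda(x)\ge c_1k\delta$.

Deleting $m$ entries lowers $W_\lambda$ by at most $m\lambda^2$. Hence, for a small constant $c_2\le\delta_0$,

$$
\mathbb EW_\lambda(x-x_m)\ge\tfrac12c_1k\delta\quad\text{if (A.5) holds and }\delta\le c_2(k/m)^{2\gamma}. \tag{A.6}
$$

Take $\delta=c_2(k/m)^{2\gamma}$. Because $2d\gamma=1+2/p$ and $(d+1)\gamma=2/p$, condition (5) implies (A.5). Since $W_\lambda(v)\le\|v\|_2^2$, this proves (6). ∎

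*Proof of Corollary 1:* For $d=3$ we have $\lambda=\delta$. Since $R\ge k$, (A.6) holds for all $\lambda\in[C_0/R,\,c_2k/m]$. Insert this in the identity $\|v\|_1=\frac12\int_0^\infty W_\lambda(v)\lambda^{-2}d\lambda$. If the interval is empty, the claimed bound is nonpositive for small $c$. ∎

*Proof of Theorem 2:* Take $\delta=c_3m^{-2\gamma}$, with $c_3\le\delta_0$ so small that $m\delta^{(d-1)/2}\le c_0/2$. Let $R=\lceil C_0/\delta\rceil$ and $\Omega=\{0,\dots,R-1\}^d$.

Suppose that each $e_\omega$, $\omega\in\Omega$, has an $m$-term approximation with error at most $\varepsilon_0$. These approximations use at most $mR^d\lesssim m^{(3d-1)/(d-1)}$ elements, which therefore form a $\kappa$-stable family $\Psi$. Write the approximations as $\Psi v^\omega$, and let $S_\omega$ be the support of $v^\omega$. Then

$$
\|y^\omega-v^\omega\|_2\le\|x^\omega-v^\omega\|_2\le\varepsilon_0,
$$

so $\varepsilon\le(1+\kappa)\varepsilon_0$. Lemma 1 gives $\varepsilon^2\ge c_0\delta/2$, and hence $\varepsilon_0\gtrsim m^{-\gamma}$. ∎

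### B. Construction of the Basis and Proof of Theorem 3

*Geometry.* Let $K$ be round, and let $q$ be one minus the square of its Minkowski functional about an interior point. Away from that point, the Hessian of $q$ is negative definite and homogeneous of degree zero. Thus $\nabla q$ is Lipschitz, and

$$
c|t-z|^2\le q(z)+\nabla q(z)\cdot(t-z)-q(t)\le C|t-z|^2. \tag{B.1}
$$

On $K=\{q>0\}$ we have $q\asymp\operatorname{dist}(\cdot,\partial K)$ and $q+|\nabla q|^2\asymp1$.

For $z\in K$, define a scale and a local norm, of the kind used in interior-point methods, by

$$
h(z)=\sqrt{q(z)},\qquad\|v\|_z^2=\frac{|v|^2}{q(z)}+\frac{(\nabla q(z)\cdot v)^2}{q(z)^2}.
$$

The unit ball of this norm has volume $\asymp h(z)^{d+1}$. If $\|t-z\|_z\le r\le1$, then $|q(t)-q(z)|\lesssim rq(z)$ and $|(\nabla q(t)-\nabla q(z))\cdot v|\lesssim rq(z)\|v\|_z$. So there is $r_0>0$ such that

$$
\|t-z\|_z\le r_0\quad\Longrightarrow\quad\frac{q(t)}{q(z)}\in[\tfrac12,2]\ \text{ and }\ \frac{\|v\|_t}{\|v\|_z}\in[\tfrac12,2]\ \text{ for }v\neq0. \tag{B.2}
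$$

Put $r_1=r_0/(54\sqrt d)$. Choose a maximal family of points $z_i\in K$ for which the ellipsoids $\{\|t-z_i\|_{z_i}<r_1\}$ are disjoint. By maximality and (B.2), the concentric ellipsoids of radius $5r_1$ cover $K$.

Let $B_i$ be a cube with center $z_i$ and half-side $6r_1$, in coordinates orthonormal for $\|\cdot\|_{z_i}$. Put $P_i=9B_i$ and $h_i=h(z_i)$, where boxes are always dilated about their centers. Then (B.2) applies throughout $P_i$, so $P_i\subset K$. Also $|P_i|\asymp h_i^{d+1}$.

By (B.2) and a comparison of volumes, each $P_i$ meets only $O(1)$ others. The part of $\{0<q\le u\}$ in a Euclidean ball of radius $\rho$ has volume $O(\rho^{d-1}u)$. A second comparison of volumes therefore gives

$$
\#\{i:\ h\le h_i\le2h,\ |z_i-z|\le\rho\}\lesssim(\rho/h)^{d-1}\qquad(\rho\ge h). \tag{B.3}
$$

*A tight frame.* Take affine copies of one smooth bump, supported in $B_i$ and equal to one on $\frac56B_i$. Divide each by the square root of the sum of their squares. This gives windows $\chi_i$ with $\sum_i\chi_i^2=1$ on $K$. Their derivatives of each order are uniformly bounded in the coordinates of $B_i$.

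Let $\Gamma_i$ be the frequency lattice for Fourier series on $P_i$, and put

$$
g_{i\nu}=|P_i|^{-1/2}\chi_ie_\nu,\qquad\nu\in\Gamma_i .
$$

Let $\Lambda$ be the set of pairs $(i,\nu)$. By Parseval's identity, the map $As=(\langle s,g_{i\nu}\rangle)$ is an isometry from $L^2(K)$ into $\ell_2(\Lambda)$. We write $A_is$ for its $i$th block.

*Lemma 2:* There is an orthonormal basis $\Psi_\star$ of $L^2(K)$ such that $\|\Psi_\star^{-1}s\|_{p,\infty}\lesssim\|As\|_{p,\infty}$ for all $s\in L^2(K)$.

*Proof:* For a small $b>0$, choose $\varphi\in C_c^\infty(K)$ with $\sum_{n\in\mathbb Z^d}|\varphi(t+bn)|^2=b^{-d}$. The functions $\varphi e_{n/b}$, $n\in\mathbb Z^d$, are orthonormal. Relabel them by the countable set $\{1,2,\dots\}\times\Lambda$, and let $O$ be their synthesis operator.

The inner product $\langle g_{i\nu},g_{i'\nu'}\rangle$ vanishes unless $P_i$ meets $P_{i'}$. In that case, integration by parts shows that it decays faster than any power of the distance from $\nu$ to $\nu'$, measured in the norm dual to $\|\cdot\|_{z_i}$. Both lattices are uniformly separated in this norm. Hence the columns of $AA^*$ are uniformly bounded in $\ell_{1/2}$. The same argument applies to $AO$ and $(AO)^*$, because the support of $\varphi$ meets finitely many $P_i$. These three matrices are therefore bounded operators on $\ell_{1/2}$.

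It follows that the orthogonal projection

$$
Q=A(I-OO^*)A^*=AA^*-(AO)(AO)^*
$$

is bounded on $\ell_{1/2}$. For $y_0\in\ell_2(\Lambda)$, write $(AO)^*y_0=(y_1,y_2,\dots)$ with $y_l\in\ell_2(\Lambda)$, and define

$$
Uy_0=\big(Qy_{l-1}+(I-Q)y_l\big)_{l\ge1}.
$$

The operator $U$ is bounded on $\ell_{1/2}$ and on $\ell_2$. Since $\frac12<p<2$, weak $\ell_p$ is a real interpolation space between these two spaces [22, Thm. 5.3.1]. So $U$ is bounded on weak $\ell_p$.

It remains to show that $UA$ is unitary. If $y_0=As$, then $Qy_0=A(I-OO^*)s$ and $(y_1,y_2,\dots)=O^*s$. Thus $s\mapsto(Qy_0,y_1,y_2,\dots)$ is unitary from $L^2(K)$ onto $\operatorname{ran}Q\oplus\ell_2(\Lambda)\oplus\ell_2(\Lambda)\oplus\cdots$. The formula for $U$ moves each component in $\operatorname{ran}Q$ one place to the right. This maps the latter space unitarily onto $\ell_2(\Lambda)\oplus\ell_2(\Lambda)\oplus\cdots$. Take $\Psi_\star=(UA)^{-1}$. ∎

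*Proof of Theorem 3:* Put $u_i=h_i^{(d+1)/2}$. Integration by parts gives $\|A_ie_\omega\|_{1/2}\lesssim u_i$, uniformly in real $\omega$. So block $i$ has $O((u_i/\lambda)^{1/2})$ entries larger than $\lambda$, and it has none unless $u_i\gtrsim\lambda$.

By (B.3), there are $O(u^{-p})$ blocks with $u_i\asymp u$. The number of entries of $Ae_\omega$ larger than $\lambda$ is therefore at most

$$
C\sum_{u\text{ dyadic},\ u\gtrsim\lambda}u^{-p}(u/\lambda)^{1/2}\lesssim\lambda^{-p}.
$$

Lemma 2 proves the first assertion.

For the second, approximate each source with $\lfloor m/k\rfloor$ terms and use (4). The squared errors add in expectation, because the amplitudes are independent and centered. ∎

### C. Proof of Theorem 4

Fix an image $s$ of the form (2). For an integer $2\le L\le6$, call $a=(a_1,\dots,a_L)$ *admissible* if $\sum_la_l=1$ and $a_l\in[\frac1{6L},\frac1{3L}]$ for $l\ge2$. Then $a_1\ge2/3$.

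The first lemma is the only place where the number of modes enters.

*Lemma 3 (Hankel Tensor Bound):* Let $\mathcal S$ be a finite set of indices. Let $D_i=3B_i$ for all $i$, or $D_i=9B_i$ for all $i$. For admissible $a$, put

$$
\mu=\sum_{i\in\mathcal S}|P_i|^{1/L-1}1_{D_i},\qquad J_a=\int\Big|s\Big(\sum_la_lt_l\Big)\Big|^2\prod_{l=1}^L\mu(t_l)\,dt_l .
$$

Then

$$
\sum_{i\in\mathcal S}\Big(\|A_is\|_{2/L}^{2/L}+\|s\|_{L^2(\frac13D_i)}^{2/L}\Big)\lesssim k^{1-1/L}J_a^{1/L}. \tag{C.1}
$$

If $\mathcal S=\{i\}$, then $J_a\lesssim\|s\|_{L^2(D_i)}^2$.

*Proof:* Let $\mathcal H=\bigoplus_{i\in\mathcal S}L^2(D_i,|P_i|^{1/L-1}dt)$. The function $F(t_1,\dots,t_L)=s(\sum_la_lt_l)$ belongs to $\mathcal H^{\otimes L}$ and has squared norm $J_a$. Exponentials factor, so $F\in V_1\otimes\dots\otimes V_L$ for subspaces $V_l\subset\mathcal H$ of dimension at most $k$. Let $\Pi_l$ be the orthogonal projection onto $V_l$.

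For $\alpha=(i,\nu)$ with $i\in\mathcal S$ and $\nu\in\Gamma_i$, let $u_\alpha^l$ equal $|P_i|^{-1/(2L)}e_{a_l\nu}$ in the $i$th summand of $\mathcal H$, and zero in the others. Parseval's identity on the boxes $a_l^{-1}P_i$ gives

$$
\sum_\alpha|\langle v,u_\alpha^l\rangle|^2=a_l^{-d}\|v\|_{\mathcal H}^2\qquad(v\in\mathcal H).
$$

This has two consequences. First, $\sum_\alpha\|\Pi_lu_\alpha^l\|^2\lesssim k$. Second, the contractions $F_\alpha$ of $F$ against $u_\alpha^1$ in the first variable satisfy $\sum_\alpha\|F_\alpha\|^2\lesssim J_a$.

The numbers $\beta_\alpha=\langle F,u_\alpha^1\otimes\dots\otimes u_\alpha^L\rangle$ obey $|\beta_\alpha|\le\|F_\alpha\|\prod_{l\ge2}\|\Pi_lu_\alpha^l\|$. Hölder's inequality with $L$ equal exponents gives

$$
\sum_\alpha|\beta_\alpha|^{2/L}\lesssim J_a^{1/L}k^{1-1/L}. \tag{C.2}
$$

The substitution $z=\sum_la_lt_l$ shows that $\beta_{i\nu}=|P_i|^{-1/2}\int b_is\,\overline{e_\nu}\,dz$, where

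$$
b_i(z)=a_1^{-d}|P_i|^{1-L}\,\Big|\Big\{(t_2,\dots,t_L)\in D_i^{L-1}:\ a_1^{-1}\Big(z-\sum_{l\ge2}a_lt_l\Big)\in D_i\Big\}\Big| .
$$

The function $b_i$ is supported in $D_i$ and is at most $b_*=a_1^{-d}(|D_i|/|P_i|)^{L-1}\asymp1$. It equals $b_*$ on $\frac13D_i$, because $\frac13+(1-a_1)\le a_1$. Writing $\beta_i=(\beta_{i\nu})_\nu$, we obtain

$$
\|s\|_{L^2(\frac13D_i)}\lesssim\|\beta_i\|_2\le\|\beta_i\|_{2/L}.
$$

Moreover, $\chi_is=b_*^{-1}\chi_i\,b_is$. So $A_is$ is the convolution of $\beta_i$ with a sequence that decays rapidly, uniformly in $i$. Since $2/L\le1$, it follows that $\|A_is\|_{2/L}\lesssim\|\beta_i\|_{2/L}$. With (C.2), this proves (C.1).

For $\mathcal S=\{i\}$, the same substitution gives $J_a=\int b_i|s|^2\lesssim\|s\|_{L^2(D_i)}^2$. ∎

For the order $L$ that we need, $J_a$ is not uniformly bounded when $\mathcal S$ contains all the boxes of many scales. We therefore pass to a subfamily.

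*Lemma 4 (Thinning):* Every finite index set $\mathcal I$ contains a set $\mathcal S$ with $|\mathcal S|\ge|\mathcal I|/2$ such that, for all $z$ and all $\rho>0$,

$$
\sum_{i\in\mathcal S:\ h_i\le\rho,\ |z_i-z|\le\rho}h_i^{d-1}\lesssim\rho^{d-1}. \tag{C.3}
$$

*Proof:* Write $i'\prec i$ if $h_{i'}\le h_i$ and $|z_{i'}-z_i|\le2h_i$. By (B.3), for fixed $i'$ there are $O(1)$ such $i$ at each dyadic scale. Hence

$$
\sum_{i\in\mathcal I}\ \sum_{i'\in\mathcal I,\ i'\prec i}(h_{i'}/h_i)^{d-1}\le C|\mathcal I| .
$$

Let $\mathcal S$ consist of those $i$ whose inner sum is at most $2C$. It contains at least half of $\mathcal I$.

Go through the indices in (C.3) in decreasing order of $h_i$. Select an index if the Euclidean ball with center $z_i$ and radius $h_i$ misses the balls already selected. Every index $i'$ in (C.3) satisfies $i'\prec i$ for some selected $i$. So the sum in (C.3) is at most $2C\sum_{\text{selected}}h_i^{d-1}$.

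The selected balls are disjoint and lie within distance $2\rho$ of $z$. Since $\operatorname{dist}(z_i,\partial K)\lesssim h_i^2$, each one with $h_i$ below a fixed constant contains a part of $\partial K$ of area $\gtrsim h_i^{d-1}$. The total area available is $O(\rho^{d-1})$. The remaining indices number $O(1)$, and each contributes at most $\rho^{d-1}$. ∎

*Lemma 5 (Averaged Energy Bound):* Let $d\in\{2,3\}$ and $L=2/p$, so that $(d,L)$ is $(2,3)$ or $(3,2)$. Let $\mathcal S$ be finite and satisfy (C.3), and let $D_i=P_i$. Then $J_a\lesssim\|s\|^2$ for some admissible $a$.

*Proof:* In both cases $\mu\asymp\sum_{i\in\mathcal S}h_i^{-2}1_{P_i}$. We will write $\int J_a\,da_2\cdots da_L=\int_K|s(z)|^2w(z)\,dz$, where $a$ ranges over the admissible set, and prove that $w\lesssim1$. Fix $z\in K$ and put $h=h(z)$.

*Step 1: Localization.* Suppose that $z=\sum_la_lt_l$ with $t_l\in K$. By (B.1),

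$$
c|t_l-z|^2\le h^2+\nabla q(z)\cdot(t_l-z).
$$

Averaging with the weights $a_l$ gives $|t_l-z|\lesssim h$. The numbers $\nabla q(z)\cdot(t_l-z)$ are at least $-h^2$ and have weighted mean zero, so they are $O(h^2)$. Thus $\|t_l-z\|_z\le C_1$ for a constant $C_1$.

*Step 2: Integrals along rays.* Give the unit sphere of $\|\cdot\|_z$ its rotation-invariant probability measure. For $\xi$ on this sphere, put $N(\xi)=\int_0^{C_1}\mu(z+r\xi)\,dr$. We claim that

$$
\int N(\xi)^2d\xi\lesssim h^{-4}. \tag{C.4}
$$

Only boxes that meet $\{\|t-z\|_z\le C_1\}$ contribute, and we restrict all sums to them. They satisfy $h_i\lesssim h$ and $|z_i-z|\lesssim h$. So (C.3) gives

$$
\sum_i(h_i/h)^{d-1}\lesssim1. \tag{C.5}
$$

In particular, there are $O(1)$ such boxes with $h_i\ge h/2$. They contribute $O(h^{-2})$ to $N$, and we discard them.

On a remaining box, $q\le2h_i^2<h^2/2$, so $\|t-z\|_z>r_0$ there by (B.2). If $v$ is the difference of two points of $P_i$, then $|v|\lesssim h_i$ and

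$$
|\nabla q(z)\cdot v|\le|\nabla q(z_i)\cdot v|+Ch|v|\lesssim hh_i .
$$

Thus $P_i$ has $\|\cdot\|_z$-diameter $O(h_i/h)$. Let $\Theta_i$ be the set of $\xi$ for which the segment from $z$ to $z+C_1\xi$ meets $P_i$. It follows that $\Theta_i$ has measure $O((h_i/h)^{d-1})$.

Suppose that $z+r\xi\in P_i$ and $z+r'\xi\in K$, with $0\le r<r'\le C_1$. Concavity of $q$ gives $2h_i^2\ge q(z+r\xi)\ge(1-r/r')h^2$, and so

$$
r'-r\lesssim h_i^2/h^2. \tag{C.6}
$$

Hence box $i$ contributes at most $Ch^{-2}1_{\Theta_i}$ to $N$.

If $\Theta_i$ meets $\Theta_{i'}$ and $h_{i'}\le h_i$, choose a point of each box on a common ray and apply (C.6) to the one nearer to $z$. Since $|\xi|\le h$, the two points are within $O(h_i^2/h)$ of each other. Therefore $|z_i-z_{i'}|\lesssim h_i$. Using (C.3) and then (C.5),

$$
\int\Big(\sum_i1_{\Theta_i}\Big)^2d\xi\lesssim\sum_i\ \sum_{\substack{i':\ h_{i'}\le h_i\\|z_{i'}-z_i|\lesssim h_i}}\Big(\frac{h_{i'}}h\Big)^{d-1}\lesssim\sum_i\Big(\frac{h_i}h\Big)^{d-1}\lesssim1 .
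$$

This proves (C.4).

*Step 3: The case $d=3$.* Substitute $z$ for $t_2$. Then $t_2=z-\sigma(t_1-z)$ with $\sigma=a_1/a_2\in[5,11]$, and

$$
w(z)\lesssim\int_5^{11}\!\!\int\mu(t)\,\mu(z-\sigma(t-z))\,dt\,d\sigma .
$$

Write $t=z+r\xi$, so that $dt\asymp h^4r^2\,dr\,d\xi$, and replace $\sigma$ by $r'=\sigma r$. By Step 1, $r$ and $r'$ are at most $C_1$. Therefore

$$
w(z)\lesssim h^4\int N(\xi)N(-\xi)\,d\xi\lesssim1 .
$$

*Step 4: The case $d=2$.* For noncollinear $t_1,t_2,t_3$, the map $(a_2,a_3)\mapsto z$ has Jacobian $\Delta=|\det(t_2-t_1,t_3-t_1)|$. Put $\Delta_z(t,t')=|\det(t-z,t'-z)|$. When $z$ lies in the triangle, $\Delta\ge\Delta_z(t_l,t_{l'})$ for each pair of vertices.

Let $\mu_z$ be the measure $\mu(t)\,dt$ restricted to $\{\|t-z\|_z\le C_1\}$. Step 1 and Cauchy–Schwarz give

$$
w(z)\le\iiint\prod_{l<l'}\Delta_z(t_l,t_{l'})^{-1/3}\,d\mu_z^{\otimes3}\le\Big(\iint\Delta_z^{-2/3}\,d\mu_z^{\otimes2}\Big)^{3/2}.
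$$

In polar coordinates $(r,\vartheta)$ for $\|\cdot\|_z$, we have $dt\asymp h^3r\,dr\,d\vartheta$ and $\Delta_z\asymp h^3rr'|\sin(\vartheta-\vartheta')|$. The double integral is thus at most

$$
Ch^4\iint\frac{N(\vartheta)N(\vartheta')}{|\sin(\vartheta-\vartheta')|^{2/3}}\,d\vartheta\,d\vartheta'\lesssim h^4\int N^2\lesssim1,
$$

because $|\sin|^{-2/3}$ is integrable.

In both cases, the average of $J_a$ over admissible $a$ is $O(\|s\|^2)$. ∎

*Proof of Theorem 4:* Normalize $\|s\|=1$, and put $v_i=\|s\|_{L^2(3B_i)}$. Lemmas 3 and 5, with $L=2/p$ and $D_i=9B_i$, show that every finite set $\mathcal S$ satisfying (C.3) obeys

$$
\sum_{i\in\mathcal S}\big(\|A_is\|_p^p+v_i^p\big)\lesssim k^{1-p/2}. \tag{C.7}
$$

Lemma 3 for a single box, with $L=4/p$ and $D_i=3B_i$, gives

$$
\|A_is\|_{p/2}^{p/2}\lesssim k\,v_i^{p/2}. \tag{C.8}
$$

Fix $\lambda>0$, and let $n_i$ be the number of entries of $A_is$ larger than $\lambda$ in modulus. Then $\|A_is\|_p^p\ge n_i\lambda^p$. By (C.8), also $v_i^p\gtrsim n_i^2\lambda^p/k^2$.

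For $l\ge0$, let $\mathcal I_l=\{i:2^l\le n_i<2^{l+1}\}$. This set is finite because $As\in\ell_2$. Apply (C.7) to the subset of $\mathcal I_l$ supplied by Lemma 4. We obtain

$$
|\mathcal I_l|\,\lambda^p\big(2^l+4^l/k^2\big)\lesssim k^{1-p/2}.
$$

Therefore

$$
\lambda^p\sum_in_i\lesssim k^{1-p/2}\sum_{l\ge0}\frac1{1+2^l/k^2}\lesssim k^{1-p/2}\log2k .
$$

Since $1/p-1/2=\gamma$, this says that $\|As\|_{p,\infty}\lesssim k^\gamma(\log2k)^{1/p}$. Lemma 2 gives (7), and (4) gives the bound on $\|x-x_m\|_2$. ∎
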